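\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand\nt[1]{\overline{#1}}
\newcommand\remark{\medskip\noindent\textit{Remark}.\ }

\begin{document}

\begin{center}
\hrule\vskip6mm
\textbf{HOW FAR MUST ONE LOOK IN ORDER TO DECIDE\\
ABOUT LOGICALLY CONSTRAINED ISSUES?}
\par\medskip
Claude. Autonomous unpublished manuscript
\vskip5mm\hrule
\end{center}

\begin{abstract}
\noindent
Logically constrained issues cannot in general be decided one at a time.
This article measures how much issue-by-issue independence can be kept.
Two issues are adjacent when they occur in a common minimal inconsistent set.
An aggregation rule has radius $r$ when each decision depends only on the votes about issues at distance at most~$r$.

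If issues may be left undecided, every finite doctrine admits a rule of radius~2 that is consistent, deductively closed, continuous and monotone, and that respects unanimity and consistent majorities.
The number 2 is optimal: for a certain doctrine with ten issues and an even number of at least six voters, no consistent and deductively closed rule of radius~1 respects unanimity and consistent majorities.
For the unquestionable doctrines of Camps, Mora and Saumell, radius~1 is attained with every issue decided.

No constant radius suffices if one requires that no majority be overruled needlessly.
For three voters, or at least five, the worst-case radius is then of exact order $\Delta$ when each issue has at most $\Delta$ neighbours.
For $n$ issues it lies between the orders $\log n/\log\log n$ and $\log^2 n$.
These last bounds rely on techniques from distributed computing.

\bigskip\noindent
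\textbf{Classification MSC2010:} \textit{03B42, 68W15, 91B06, 91B14.}
\end{abstract}
\hrule

\section{Introduction}

\paragraph{1.1}
In 1951 Kenneth J.~Arrow required that the collective answer to a question should depend only on the individual answers to that same question~\cite{arrow}.
A small example shows the difficulty.
A committee of three considers three projects, of which it can afford two.
Each member opposes a different project and supports the other two.
So every project has a majority, and yet one of them must go.
If affordable majority decisions are always to be respected, the fate of some project has to depend on the votes about the others.

Suppose now that these projects are three items of a long agenda.
They are tied to some further items, which are tied to others, and so on.
Dropping a project may allow a second item to pass, and this may block a third one.
Must the consequences be allowed to travel through the whole agenda?

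\paragraph{1.2}
The impossibility theorems of judgment aggregation identify the constraints, or \textbf{doctrines}, under which issue-by-issue aggregation has to be abandoned \cite{dh,np}.
They do not say by how much.
The general method of Camps, Mora and Saumell~\cite{cms} gives it up in exchange for consistency, continuity, monotonicity, and respect for unanimity and for consistent majorities.
Their method propagates belief along the implications of the doctrine, and we will see that it can carry the effect of a vote arbitrarily far.
The same is true of the ranked agenda rule and of the median rule.

Several weaker forms of independence have been studied.
Mongin imposes independence on the propositional variables only, and still finds an impossibility~\cite{mongin}.
Dietrich lets each decision depend on the propositions that a given relation declares relevant to it, and obtains both priority rules and impossibility theorems~\cite{dietrich}.
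Lang, Slavkovik and Vesic ask for separability when the agenda splits into parts~\cite{lsv}.
Here we use Dietrich's condition with a graded notion of relevance that is read off the doctrine itself, and we look for the lowest grade that works for all doctrines.

\paragraph{1.3}
Let two issues be adjacent when they take part in a common minimal inconsistent set.
The \textbf{radius} of a rule is the distance, in the resulting graph, up to which it consults the votes in order to decide an issue.
Radius~0 is issue-by-issue aggregation.
Decisions will always be consistent and deductively closed, but they may leave issues undecided unless we say otherwise.
The main results are as follows.

\smallskip\noindent
(A) Every finite doctrine admits a continuous and monotone rule of radius at most~2 that respects unanimity and consistent majorities (Theorems~\ref{st:cons}--\ref{st:mono}).
For a certain Horn doctrine and an even number of at least six voters, the last two requirements already exclude radius~1 (Theorem~\ref{st:one}).

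\smallskip\noindent
(B) Suppose that the accepted majorities must form a maximal consistent set of majorities.
Or suppose that, besides respecting unanimity and consistent majorities, the rule must decide every issue and keep its verdict when voters come round to it.
In either case, radius $O(\min(\Delta,\log^2n))$ suffices for $n$ issues with at most $\Delta$ neighbours each.
For three voters, or at least five, some doctrines require a radius of order $\Delta$, and of order $\log n/\log\log n$ (Theorems~\ref{st:upper} and~\ref{st:lower}).

\smallskip\noindent
(C) For the doctrines called unquestionable in~\cite{cms}, the decisions of that article can be completed so that every issue is decided, the radius is at most~1, and more support for a proposition can harm only the propositions with which it is in conflict (Theorem~\ref{st:unq}).

\paragraph{1.4}
The combinatorial tools behind (B) are known.
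They are low-diameter decompositions of graphs and round elimination for maximal matchings, and they are credited in \S\,4.
We prove the versions that we need.
One case remains unsettled: we do not know whether a constant radius suffices for deciding every issue when nothing is required beyond unanimity and consistent majorities.

Five sections follow:
2:~Setting up the problem.
3:~Construction and main results for partial decisions.
4:~Efficient and steady decisions.
5:~Application to specific classes of doctrines.
6:~Discussion of the results.

\section{Setting up the problem}

\paragraph{2.1}
We mostly follow the notation of~\cite{cms}.
There are $n$ atoms, or issues, and $\varPi$ is the set of literals, that is, of the atoms $p$ and their negations $\nt p$.
The doctrine is a satisfiable formula that entails no literal.
A set of literals is \textbf{consistent} when some model of the doctrine makes all of them true.
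Entailment is always understood relative to the doctrine.

A \textbf{conflict} is a minimal inconsistent set of literals.
The pairs $\{p,\nt p\}$ are the trivial conflicts.
The other conflicts are the negations of the clauses of the Blake canonical form.
In examples we will recognize them by the classical criterion of resolution \cite[Thm.\,4.4]{cms}.
Suppose that a doctrine is defined by forbidding certain sets of literals, none of which contains another or a trivial conflict.
These sets are exactly its non-trivial conflicts provided that, for any two of them with $p\in T_1$ and $\nt p\in T_2$, the resolvent $(T_1\setminus\{p\})\cup(T_2\setminus\{\nt p\})$ contains a forbidden set or a trivial conflict.

A \textbf{valuation} is a mapping $v\colon\varPi\to[0,1]$.
The one-step revision of~\cite{cms}, and its counterpart for a set $L\subseteq\varPi$, are
\[
v'_p=\max_{T\ni\nt p}\ \min_{q\in T\setminus\{\nt p\}}v_q,
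\qquad
L'=\{\,p\mid T\setminus\{\nt p\}\subseteq L\text{ for some }T\ni\nt p\,\},
\]
where $T$ runs over the conflicts.
Writing $\{v>\theta\}$ for $\{p\mid v_p>\theta\}$, we have
\begin{equation}
\label{eq:level}
\{v'>\theta\}=\{v>\theta\}'.
\end{equation}
The method of~\cite{cms} iterates $v\mapsto v'$ up to a fixed point $v^*$, and accepts $p$ when $v^*_p>v^*_{\nt p}$.

\begin{lemma}
\label{st:step}
One has $p\in L'$ if and only if some consistent subset of $L$ entails~$p$.
In particular, $L\subseteq L'$, and $L'$ grows with $L$.
If $L$ is consistent, then $L'$ is consistent and $L''=L'$.
\end{lemma}

\begin{proof}
If $T\ni\nt p$ is a conflict, then $T\setminus\{\nt p\}$ is consistent and entails~$p$.
Conversely, if $S$ is consistent and entails $p$, then $S\cup\{\nt p\}$ contains a conflict, and this conflict contains~$\nt p$.
For a consistent $L$, the set $L'$ therefore consists of the literals that $L$ entails.
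\end{proof}

A \textbf{decision} is a consistent set $J$ with $J'=J$.
Its members are accepted, their negations are rejected, and the other literals are undecided.
This is the definite consistency of~\cite{cms} for the Blake canonical form.
A decision is \textbf{complete} when nothing is undecided.

\paragraph{2.2}
A \textbf{profile} $P$ consists of the ballots of $m$ voters, each ballot being a complete decision.
It determines the valuation in which $v_p$ is the fraction of voters who accept~$p$.
The set $\{v>\frac12\}$ is its \textbf{majority set}.
A \textbf{rule} $F$ assigns a decision to every profile.
The two basic requirements are:

\smallskip\noindent
(U) \textit{Respect for unanimity.} A literal accepted by all voters is accepted.

\smallskip\noindent
(M) \textit{Respect for consistent majorities.} If the majority set is consistent, then all of its members are accepted.

\smallskip\noindent
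As is usual for majority preservation~\cite{tax}, condition (M) applies also when some issues are tied.
The method of~\cite{cms} satisfies both requirements, by (\ref{eq:level}) and Lemma~\ref{st:step}.

\paragraph{2.3}
Two different atoms are \textbf{adjacent} when some conflict contains a literal of each.
This is the conditional entailment of~\cite{np} with the signs forgotten.
Distances are taken in the resulting graph, and the distance between two literals is the distance between their atoms.
We write $N(p)$ for the set of literals at distance at most~1 from~$p$.
We will repeatedly use that
\begin{equation}
\label{eq:clique}
T\subseteq N(p)\qquad\text{whenever $T$ is a conflict and $p\in T$.}
\end{equation}

A rule has \textbf{radius at most $r$} when the following holds for every literal~$p$.
If two profiles $P$ and $\tilde P$ agree, voter by voter, on all atoms at distance at most $r$ from $p$, then $p\in F(P)$ if and only if $p\in F(\tilde P)$.
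The rule may depend on the whole doctrine, and it need not treat the voters alike.

\paragraph{2.4}
Our examples use the committee of \S\,1.1 as a building block.
If $m=3$ or $m\ge5$, the voters can be split into three groups, each of them smaller than $m/2$.
Fix such a splitting.
A triple of atoms is \textbf{carried} when its $j$-th atom is accepted exactly by the voters outside the $j$-th group.
It is \textbf{dropped} when nobody accepts any of its atoms.
All three atoms of a carried triple have a majority.
In neither case does any voter accept the whole triple.

\begin{proposition}
\label{st:far}
For every $k$ there is a doctrine with $4k+1$ atoms on which the method of~\cite{cms}, with fifteen voters, has radius at least~$k$.
\end{proposition}

\begin{proof}
Take atoms $t_0,\dots,t_k$ and triples $C_1,\dots,C_k$.
Forbid the sets $C_i\cup\{t_{i-1},\nt t_i\}$ and $C_i\cup C_{i+1}$.
Every resolvent contains a set of the second kind, so these are the non-trivial conflicts.
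The distance from $t_0$ to $t_k$ is therefore~$k$.

Let every triple be carried, with groups of five voters, and let six voters accept $t_i$ for each $i\ge1$.
Then $v^*_{t_0}=v_{t_0}$ and $v^*_{t_i}=\max\bigl(\frac25,\min(\frac23,v^*_{t_{i-1}})\bigr)$, whereas $v^*_{\nt t_k}=\frac35$.
So $t_k$ is accepted if everybody accepts $t_0$, and it is rejected if nobody does.
\end{proof}

Here belief travels through the triples $C_i$, although two consecutive ones cannot hold together.
This is the kind of derivation that is found questionable in \cite[\S\,4.3]{cms}.

\section{Construction and main results for partial decisions}

\paragraph{3.1}
\textbf{Construction.}
Let $v$ be any valuation.
For each literal we first find the highest level at which the beliefs around it are contradictory:
\begin{equation}
\label{eq:kappa}
\kappa_p=\max\Bigl\{\,\min_{q\in T}v_q\ \Bigm|\ T\subseteq N(p),\ T\text{ a conflict}\Bigr\}.
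\end{equation}
The conflicts in (\ref{eq:kappa}) need not contain $p$.
This will be essential for monotonicity.
We then keep the belief that exceeds that level, and we draw its consequences once:
\begin{equation}
\label{eq:w}
a_p=\max(v_p-\kappa_p,\,0),\qquad w=a'.
\end{equation}
The \textbf{local rule} accepts the literals with $w_p>0$.

\begin{lemma}
\label{st:weakest}
If $q$ minimizes $v$ on a conflict $T$, then $a_q=0$.
Consequently, the set $\{a>0\}$ is consistent.
\end{lemma}

\begin{proof}
By (\ref{eq:clique}), $T$ is one of the conflicts that define $\kappa_q$.
So $\kappa_q\ge v_q$.
It follows that $\{a>0\}$ contains no conflict.
\end{proof}

\paragraph{3.2}
\textbf{Consistency, continuity and radius.}
As in~\cite{cms}, a literal is accepted with margin $\eta$ when $w_p-w_{\nt p}>\eta$.

\begin{theorem}
\label{st:cons}
The following statements hold for every doctrine.

\noindent\textup{(a)} One has $w'=w$ and $\min(w_p,w_{\nt p})=0$.
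For every $\eta\ge0$, the literals accepted with margin $\eta$ form a decision.

\noindent\textup{(b)} If $v$ changes by at most $\varepsilon$ at every literal, then $w$ changes by at most~$2\varepsilon$.

\noindent\textup{(c)} The value $w_p$ depends only on the values of $v$ at distance at most~$2$ from~$p$.
So the local rule has radius at most~$2$.
\end{theorem}

\begin{proof}
By (\ref{eq:level}), $\{w>\eta\}=\{a>\eta\}'$.
This set is a decision by Lemmas~\ref{st:weakest} and~\ref{st:step}.
Its being closed for every $\eta$ gives $w'=w$.
Its being consistent for $\eta=0$ gives $\min(w_p,w_{\nt p})=0$.
Hence $\{w>\eta\}$ is the set of literals accepted with margin $\eta$, which proves~(a).

In the situation of (b), $\kappa$ changes by at most $\varepsilon$.
So $a$ and $a'$ change by at most~$2\varepsilon$.
For (c), observe that $w_p$ involves only the $a_q$ with $q\in N(p)$, and that $a_q$ involves only the values of $v$ on $N(q)$.
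\end{proof}

All accepted literals follow from the single consistent set $\{a>0\}$.
So nothing is ever accepted on the strength of an unsatisfiable conjunction.

\paragraph{3.3}
\textbf{Respect for majorities and for unanimity.}
Both are cases of a statement about arbitrary quotas.

\begin{theorem}
\label{st:quota}
If $\{v>\theta\}$ is consistent, then $w_p\ge v_p-\theta$ for every~$p$.
In particular, the local rule satisfies \textup{(M)} and \textup{(U)}.
\end{theorem}

\begin{proof}
Every conflict has a member with $v_q\le\theta$.
Hence $\kappa_p\le\theta$, and $w_p\ge a_p\ge v_p-\theta$.
Condition (M) is the case $\theta=\frac12$.
Condition (U) is the case $\theta=1-1/m$, where $\{v>\theta\}$ is contained in every ballot.
\end{proof}

\paragraph{3.4}
\textbf{Monotonicity.}
More support for a conclusion may sharpen some conflict.
This could weaken the premises from which that conclusion was being derived.
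The next proof shows that it does not happen.

\begin{theorem}
\label{st:mono}
Let $\tilde v$ differ from $v$ only in that $\tilde v_p>v_p$.
Then $\tilde w_p\ge w_p$ and $\tilde w_{\nt p}\le w_{\nt p}$.
\end{theorem}

\begin{proof}
Since $\tilde\kappa\ge\kappa$, we have $\tilde a_q\le a_q$ for every $q\ne p$.
The formula for $w_{\nt p}$ involves only such literals $q$.
This gives the second inequality.

For the first one we may assume that $w_p>0$.
Choose a conflict $T\ni\nt p$ such that $w_p=\min_{s\in S}a_s$, where $S=T\setminus\{\nt p\}$.
Then $a_s>0$ for all $s\in S$.
It suffices to show that $\tilde\kappa_s\le\kappa_s$ for each $s\in S$, since this gives $\tilde a_s\ge a_s$.

Fix $s\in S$.
In the formula for $\kappa_s$, only the conflicts that contain $p$ are affected by the change.
Let $T_1\subseteq N(s)$ be one of them, and put $M=T_1\setminus\{p\}$.
The set $M$ entails $\nt p$ and the set $S$ entails $p$.
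So $M\cup S$ contains a conflict~$T_2$.
By (\ref{eq:clique}) we have $S\subseteq N(s)$, and therefore $T_2\subseteq N(s)$.

Let $q$ minimize $v$ on $T_2$.
By Lemma~\ref{st:weakest}, $a_q=0$.
So $q$ is not in $S$, and it must belong to~$M$.
Consequently
\[
\min_{T_1}\tilde v\ \le\ \tilde v_q\ =\ v_q\ =\ \min_{T_2}v\ \le\ \kappa_s.\qedhere
\]
\end{proof}

When a voter switches from $\nt p$ to $p$, the value $v_p$ rises and $v_{\nt p}$ falls.
Applying the theorem to $p$ and to $\nt p$, we see that $w_p$ cannot fall and $w_{\nt p}$ cannot rise.

\paragraph{3.5}
\textbf{Radius 1 is not enough.}
One might hope to decide each issue from the votes about the issues that are directly connected with it.
The following theorem excludes this.
It assumes neither anonymity, nor monotonicity, nor completeness.

\begin{theorem}
\label{st:one}
There is a Horn doctrine with ten atoms such that, for every even $m\ge6$, no rule of radius at most~$1$ satisfies \textup{(M)} and \textup{(U)}.
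\end{theorem}

\begin{proof}
Take two triples $A,B$ and four more atoms $t,u,x,y$.
Forbid the sets
\begin{gather*}
\{t,\nt u\},\qquad
A\cup\{x,\nt t\},\qquad A\cup\{\nt u\},\qquad A\cup\{y\},\\
B\cup\{y,u\},\qquad B\cup\{t\},\qquad B\cup\{x\}.
\end{gather*}
Each of them contains at most one negated atom, so the doctrine is Horn.
There are four resolvents:
\[
A\cup\{x,\nt u\},\qquad A\cup B\cup\{x\},\qquad B\cup\{y,t\},\qquad A\cup B\cup\{y\}.
\]
Each one contains a forbidden set.
So the seven forbidden sets are the non-trivial conflicts.
We see that $y$ is not adjacent to $t$, that $x$ is not adjacent to $u$, and that no atom of $A$ is adjacent to an atom of~$B$.

Consider the five profiles below.
In all of them, a fixed half of the voters accept both $t$ and $u$, and the other half reject both.
\[
\begin{array}{c|cccc}
 & A & B & x & y\\ \hline
P_0 & \text{carried} & \text{dropped} & \text{all} & \text{nobody}\\
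P_1 & \text{carried} & \text{carried} & \text{all} & \text{nobody}\\
P_2 & \text{carried} & \text{carried} & \text{all} & \text{all}\\
P_3 & \text{carried} & \text{carried} & \text{nobody} & \text{all}\\
P_4 & \text{dropped} & \text{carried} & \text{nobody} & \text{all}
\end{array}
\]
All ballots are consistent, because every forbidden set other than $\{t,\nt u\}$ contains a whole triple.
Suppose that $F$ has radius at most~1 and satisfies (M) and~(U).

The majority set of $P_0$ is consistent, as one sees by making $t$ and $u$ true.
So $A\subseteq F(P_0)$.
Only the votes on $B$ change from $P_0$ to $P_1$, whence $A\subseteq F(P_1)$.
By (U), $F(P_1)$ contains $x$.
Being deductively closed, it contains~$t$.
Only the votes on $y$ change from $P_1$ to $P_2$.
So $F(P_2)$ contains $t$, and therefore~$u$.
Only the votes on $x$ change from $P_2$ to $P_3$, whence $u\in F(P_3)$.

The majority set of $P_4$ is consistent, as one sees by making $t$ and $u$ false.
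So $B\subseteq F(P_4)$.
Since $P_3$ and $P_4$ differ only on $A$, we get $B\subseteq F(P_3)$.
Finally, $y\in F(P_3)$ by~(U).
Thus $F(P_3)$ contains the conflict $B\cup\{y,u\}$, a contradiction.
\end{proof}

\noindent\textit{Remarks}

1. The proof applies (M) to profiles with tied issues.
No ties are needed if (M) is replaced by its version for a quota $\theta$ with $\frac12<\theta<\frac23$, which the local rule also satisfies.
It suffices to take three equal groups and to give $t$ and $u$ a support between $1-\theta$ and~$\theta$.
For instance, one can take $m=9$ and $\theta=\frac35$.

2. Deductive closure is what makes the second step necessary.
Accepting just $\{a>0\}$ is consistent, has radius at most~1, and satisfies (M) and~(U).

\section{Efficient and steady decisions}

The local rule may discard a majority that could have been kept.
The standard majoritarian rules do not, since they select from the Condorcet set of Nehring, Pivato and Puppe \cite{npp,tax}.
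We call a rule \textbf{efficient} when the accepted members of the majority set always form a maximal consistent subset of it.
This implies~(M).

We also consider a form of Maskin monotonicity.
A rule is \textbf{steady} when $F(\tilde P)=F(P)$ whenever $\tilde P$ arises from $P$ by switching some votes in favour of literals of~$F(P)$.

\paragraph{4.1}
\textbf{Construction.}
We use a sequential priority rule~\cite{list}, with an order that cuts all long chains of dependence.
The order comes from the following lemma of Awerbuch and Peleg~\cite{ap} and of Linial and Saks~\cite{ls}.
Its use for running greedy procedures locally is standard in distributed computing~\cite{gkm}.

\begin{lemma}
\label{st:layers}
The vertices of a graph of order $n$ can be partitioned into at most $1+\log_2n$ layers, and each layer into clusters of diameter at most $2\log_2n$, so that no edge joins different clusters of the same layer.
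\end{lemma}

\begin{proof}
Take a vertex, and grow a ball around it for as long as one more step would more than double its size.
The final radius is at most $\log_2n$.
Make this ball a cluster, and set aside the vertices that one more step would have added.
Remove both sets from the graph, and repeat until nothing is left.
The clusters so obtained are pairwise non-adjacent, and they contain at least half of the vertices.
They form the first layer.
The next layers are built in the same way from the vertices that were set aside.
\end{proof}

\begin{theorem}
\label{st:upper}
Consider a doctrine with $n$ atoms, each adjacent to at most $\Delta$ others, and any number of voters.
There is an anonymous rule that is complete, efficient and steady, satisfies \textup{(U)}, and has radius at most
\[
\min\bigl(\,2\Delta+2,\ 4(1+\log_2n)^2\,\bigr).
\]
\end{theorem}

\begin{proof}
Fix a partition of the atoms into $c$ layers, each made of pairwise non-adjacent clusters of diameter at most~$\delta$.
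Given a profile, sort the literals into three classes: the unanimous ones, the rest of the majority set, and all others.
List them by class, within a class by layer, and within a layer by decreasing support.
Break the remaining ties by a fixed order.
Now scan the list, and accept each literal that is consistent with those already accepted.

The result $J$ is a maximal consistent set, that is, a complete decision.
The first class is consistent, so (U) holds.
The first two classes make up the majority set, so the rule is efficient.

Suppose that some votes are switched in favour of~$J$.
If a member of $J$ preceded a non-member in the list, it still does.
Every non-member was inconsistent with the members that preceded it.
By induction along the new list, the scan again accepts exactly~$J$.
So the rule is steady.

To bound the radius, call the first class stage~0.
Divide the rest of the scan into $2c$ stages, one for each remaining class and each layer.
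We claim that the status of an atom after stage $j$ depends only on the votes within distance $j(\delta+1)$.
This is clear for $j=0$.
By (\ref{eq:clique}), whether a literal $q$ is accepted in its turn depends only on the members of $N(q)$ accepted before it.
Therefore, what stage $j$ does to a cluster $K$ of its layer is determined by the votes on $K$, and by the status after stage $j-1$ of the atoms in $K$ or adjacent to it.
All these atoms lie within distance $\delta+1$ of every atom of $K$.
This proves the claim, so the radius is at most $2c(\delta+1)$.

A proper colouring gives $c\le\Delta+1$ and $\delta=0$.
Lemma~\ref{st:layers} gives the other bound.
\end{proof}

\paragraph{4.2}
\textbf{Matching doctrines.}
Let $H$ be a graph.
Its \textbf{matching doctrine} has a triple of atoms for each edge of $H$.
For any two edges with a common end, it forbids the set of their six atoms.
There are no resolvents, so these sets are the non-trivial conflicts.
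The distance between atoms of two different edges is the distance between those edges in the line graph of~$H$.

Assume that $m=3$ or $m\ge5$.
For a set $E$ of edges, let $P_E$ be the profile in which the triples of $E$ are carried and the others are dropped.
Given a rule $F$, let $\mathcal M(E)$ be the set of edges of $E$ whose three atoms belong to~$F(P_E)$.

\begin{lemma}
\label{st:match}
Assume that $F$ satisfies one of the following conditions:

\noindent\textup{(i)} it is efficient;

\noindent\textup{(ii)} it is complete and steady, and it satisfies \textup{(M)} and \textup{(U)}.

\noindent Then $\mathcal M(E)$ is a maximal matching of $E$, for every~$E$.
\end{lemma}

\begin{proof}
It is a matching because $F(P_E)$ is consistent.
Suppose that some $e\in E$ has no end in common with an edge of $\mathcal M(E)$.

Under (i), consider the accepted members of the majority set together with the three atoms of~$e$.
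They form a strictly larger subset of the majority set, and it contains no conflict.
This contradicts efficiency.

Under (ii), every atom is accepted or rejected, and (U) rejects the atoms of the edges outside~$E$.
Let all voters withdraw their votes for the rejected atoms, except for the atoms of~$e$.
The ballots remain consistent.
The triples contained in the new majority set are those of $\mathcal M(E)\cup\{e\}$, which is a matching.
So this majority set is consistent, and by (M) the whole triple of $e$ is now accepted.
This contradicts steadiness.
\end{proof}

\remark
Let $H$ be a path $e_1,\dots,e_k$.
With enough voters, the successive triples can be given strictly decreasing supports between $\frac12$ and~$\frac23$.
The ranked agenda rule and the median rule~\cite{tax} then accept in full exactly the triples of $e_1,e_3,\dots$
If $e_1$ is dropped, they accept in full those of $e_2,e_4,\dots$
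So their radius can grow linearly with $n$, in contrast with Theorem~\ref{st:upper}.

\paragraph{4.3}
\textbf{No constant radius suffices.}
Maximal matchings cannot be found locally~\cite{bbhors}.
Balliu, Boudier, Brandt and Olivetti showed that this remains true when the ambient graph is known in advance \cite[Thm.\,1.5]{bbbo}, which is our situation.
The proof below is a compact form of their round elimination argument.
Its marks correspond to the labels of Brandt and Olivetti~\cite{bo}.

\begin{theorem}
\label{st:lower}
For every $r\ge1$ there is a doctrine with at most $3(2r+2)^{2r+7}$ atoms, each adjacent to $12r+8$ others, that has the following property.
For $m=3$ or $m\ge5$, no rule of radius at most $r$ satisfies condition \textup{(i)} or condition \textup{(ii)} of Lemma~\ref{st:match}.
\end{theorem}

\begin{proof}
By a theorem of Erd\H os and Sachs~\cite{es}, for any $D,g\ge3$ there is a $D$-regular graph of girth at least $g$ with at most $D^g$ vertices.
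Put $d=r+1$, $D=2d$ and $g=2r+6$.
Let $H$ be the bipartite double cover of such a graph.
It is $D$-regular and has girth at least~$g$.
Its matching doctrine has at most $3D^{g+1}$ atoms, each adjacent to $2+6(D-1)=12r+8$ others.
Suppose that $F$ is a rule as in the statement.

\smallskip
\textit{Views and schemes.}
Let $0\le t\le r+1$.
A \textbf{$t$-view} at a vertex $x$ is a subtree of $H$, rooted at $x$, whose vertices of depth at most $t$ have degree $d$ and whose vertices of depth $t+1$ are leaves.
We identify it with its set of edges.
The balls of radius $r+2$ in $H$ induce trees.
So depth agrees with distance in $H$, and different branches never meet.
For $t\ge1$, a $t$-view induces a $(t-1)$-view at each of the $d$ neighbours of its root.

A \textbf{scheme} of depth $t$ and slack $h$ declares one side of $H$ active and the other side passive.
For every $t$-view at an active vertex, it gives each of the $d$ root edges some of three marks, possibly none.
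The marks are called \textit{claim}, \textit{guarantee} and \textit{pointer}.
No edge gets both a guarantee and a pointer, and the following conditions hold:

\smallskip\noindent
(A1) At most one root edge has a guarantee.

\noindent
(A2) If no root edge has a claim, then at most $h$ of them lack a pointer.

\smallskip\noindent
In a $(t+1)$-view at a passive vertex, each root edge receives marks from the $t$-view induced at its active end.
For every such view we require:

\smallskip\noindent
(P1) At most one root edge has a claim.

\noindent
(P2) If no root edge has a guarantee, then at most $h$ of them have a pointer.

\smallskip
\textit{Step 1: There is a scheme of depth $r$ and slack $0$.}
Choose either side as the active one.
Let $W$ be an $r$-view at an active vertex~$x$.
If some root edge belongs to $\mathcal M(W)$, give it a claim and a guarantee, and leave the other root edges unmarked.
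Otherwise give a pointer to every root edge.
Conditions (A1) and (A2) are clear.

Now let $E$ be an $(r+1)$-view at a passive vertex $y$, and let $W$ be the view that it induces at a neighbour~$x$.
An edge within distance $r$, in the line graph, of an edge at $x$ has an end within distance $r$ of~$x$.
The sets $E$ and $W$ agree on all such edges.
Since $F$ has radius at most $r$, the matchings $\mathcal M(E)$ and $\mathcal M(W)$ agree on the edges at~$x$.
So all the marks at $y$ can be read from $\mathcal M(E)$, which is a maximal matching of $E$ by Lemma~\ref{st:match}.
This gives (P1).
If there is no guarantee at $y$, then $y$ is unmatched.
All its neighbours in $E$ are then matched, and none of them gives a pointer.
This gives (P2).

\smallskip
\textit{Step 2: A scheme of depth $t$ and slack $h$, with $1\le t\le r$, yields a scheme of depth $t-1$ and slack $h+1$.}
The two sides exchange their roles.
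Let $V$ be a $(t-1)$-view at a formerly passive vertex $y$, and let $e=xy$ be one of its root edges.
An \textit{extension through $e$} is a $t$-view at $x$ that contains $e$ and induces $V$ at~$y$.
It is obtained by prolonging the branch of $V$ that contains $x$ by two levels.
Hence extensions exist, and any choice of one extension through each root edge is induced by a single $(t+1)$-view at~$y$.
Each extension through $e$ gives $e$ its old marks.
We define the new marks of $e$ as follows:
\begin{itemize}
\item a guarantee, if some extension gives it a claim;
\item a claim, if every extension gives it a guarantee;
\item a pointer, if no extension gives it a claim or a pointer.
\end{itemize}
A new guarantee and a new pointer exclude each other.

Two new guarantees at $y$ would give a $(t+1)$-view with two old claims, against the old (P1).
This proves the new (A1).

Suppose that there is no new claim at~$y$.
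Through each root edge choose an extension that gives it no guarantee, taking one that gives it a pointer whenever such an extension exists.
By the old (P2), at most $h$ root edges can receive an old pointer.
As we have just seen, at most one can receive an old claim.
So at most $h+1$ of them lack a new pointer.
This proves the new (A2).

Finally, let $W$ be a $t$-view at a formerly active vertex~$x$.
For each root edge $xy$, the view $W$ is itself an extension of the view that it induces at~$y$.
So a root edge with a new claim has an old guarantee in $W$, and the old (A1) gives the new (P1).
If no root edge has a new guarantee, then none has an old claim in~$W$.
By the old (A2), at most $h$ of them lack an old pointer in $W$, and only these can have a new pointer.
This proves the new (P2).

\smallskip
\textit{Step 3: Counting.}
Steps 1 and 2 give a scheme of depth $0$ and slack $r=d-1$.
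A $0$-view is just a set of $d$ edges at a vertex.
Call an edge \textit{claimable} if it gets a claim in some $0$-view at its active end, and \textit{pointable} if it gets a pointer in some such view.
Any $d$ edges at a passive vertex, together with arbitrary $0$-views containing them at their active ends, form a $1$-view.

By (P1), a passive vertex has at most one claimable edge.
It has at most $d-1$ pointable edges, since $d$ pointers would leave no room for a guarantee and would violate (P2).
As $H$ is $2d$-regular, at most half of its edges are claimable or pointable.

By (A2), however, an active vertex cannot have $d$ edges that are neither claimable nor pointable.
So more than half of the edges of $H$ are claimable or pointable.
This contradiction ends the proof.
\end{proof}

\begin{corollary}
\label{st:orders}
Let $m=3$ or $m\ge5$.
For each doctrine, consider the least radius of a rule that satisfies condition \textup{(i)} of Lemma~\ref{st:match}.

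\noindent\textup{(a)} Its maximum over the doctrines in which each atom has at most $\Delta\ge20$ neighbours lies between $(\Delta-7)/12$ and $2\Delta+2$.

\noindent\textup{(b)} Its maximum over the doctrines with at most $n$ atoms lies between $\bigl(\frac12-o(1)\bigr)\log n/\log\log n$ and $4(1+\log_2n)^2$.

\noindent The same bounds hold for condition \textup{(ii)}.
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{st:upper}.
For the lower ones, apply Theorem~\ref{st:lower} with the largest $r$ such that $12r+8\le\Delta$, or such that $3(2r+2)^{2r+7}\le n$, respectively.
\end{proof}

\section{Application to specific classes of doctrines}

For the two classes of doctrines considered in this section, complete decisions are compatible with a radius of at most~2.

\paragraph{5.1}
\textbf{Horn doctrines.}
The models of a Horn doctrine, seen as sets of true atoms, are closed under intersection.

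\begin{proposition}
\label{st:horn}
For a Horn doctrine, accept an atom $p$ if $w_p>0$, and reject it otherwise.
This is a complete rule of radius at most~$2$.
It satisfies \textup{(M)} and \textup{(U)}, and an accepted literal remains accepted when a voter switches to it.
\end{proposition}

\begin{proof}
The intersection of all models that satisfy $\{a>0\}$ is again such a model.
Its true atoms are those entailed by $\{a>0\}$, that is, those with $w_p>0$.
So the result is a complete decision that extends the decision of the local rule.
The rest follows from Theorems~\ref{st:cons}--\ref{st:mono}.
\end{proof}

By Theorem~\ref{st:one}, the number 2 cannot be lowered for this class.

\paragraph{5.2}
\textbf{Unquestionable doctrines.}
A doctrine is \textbf{unquestionable} when $v^*=v'$ for every valuation \cite[\S\,4.3]{cms}.
By (\ref{eq:level}), this amounts to $L''=L'$ for every set $L$, consistent or not.
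The method of~\cite{cms} then has radius at most~1, but it may leave issues undecided.
We now decide them without enlarging the radius.
The device is adapted from Schulze's way of breaking ties in preferential voting, which disregards a link that is critical for both sides of a comparison~\cite{schulze}.

List all literals by decreasing value of $v$, with ties broken by a fixed order.
Each issue $\{p,\nt p\}$ makes its own scan of this list, starting from $L=\emptyset$.
On reaching a literal $q$, it looks at $(L\cup\{q\})'$ and proceeds as follows:
\begin{itemize}
\item if this set contains neither $p$ nor $\nt p$, then $q$ is added to $L$;
\item if it contains both, then $q$ is skipped;
\item if it contains just one of them, then that one is accepted and the scan stops.
\end{itemize}
While the scan lasts, $L'$ contains neither $p$ nor~$\nt p$.
A consistent set that contains $p$ does not entail $\nt p$, and vice versa.
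So the scan stops at the latest on reaching the first of these two literals.

We say that $q$ is a \textbf{reason for} $p$, and a \textbf{reason against} $\nt p$, when $q\ne\nt p$ and some conflict contains both $q$ and~$\nt p$.
Whether $p\in L'$ depends only on the reasons for $p$ that belong to~$L$.

\begin{theorem}
\label{st:unq}
For an unquestionable doctrine, this procedure has the following properties.

\noindent\textup{(a)} It gives a complete decision for every valuation.

\noindent\textup{(b)} It accepts $p$ whenever $v^*_p>v^*_{\nt p}$.
In particular, it satisfies \textup{(M)} and \textup{(U)}.

\noindent\textup{(c)} Let $p$ be accepted under~$v$.
If $\tilde v_q\ge v_q$ for every reason $q$ for $p$, and $\tilde v_q\le v_q$ for every reason $q$ against $p$, then $p$ is accepted under~$\tilde v$.
In particular, the radius is at most~$1$.
\end{theorem}

\begin{proof}
(a) Exactly one literal of each issue is accepted.
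So it suffices to exclude that all members of a conflict $T$ are accepted.
Suppose that they are, and run their scans simultaneously.
We show that after every step there are a non-empty set $R\subseteq T$ and a set $L$ with these two properties:
the scans of the members of $R$ are still running, all with current set $L$; and $T\setminus R\subseteq L'$.
This is absurd, since all scans stop.

At the start, take $R=T$ and $L=\emptyset$.
Let $q$ be the next literal, and put $Q=L\cup\{q\}$.
Let $R_0$ consist of the $p\in R$ such that $Q'$ contains neither $p$ nor~$\nt p$.
Every other $p\in R$ belongs to $Q'$, because otherwise its scan would accept~$\nt p$.
Thus $T\setminus R_0\subseteq Q'$.
If $R_0$ is not empty, we go on with $R_0$ and~$Q$.
If it is empty, then $T\subseteq Q'$.
Since $T$ is a conflict, it follows that $\nt p\in Q''=Q'$ for every $p\in T$.
So all the scans of $R$ skip $q$, and we go on with $R$ and~$L$.

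(b) Put $\theta=v'_{\nt p}<v'_p$.
The set $\{v>\theta\}$ is an initial segment of the list.
By (\ref{eq:level}), $\{v>\theta\}'$ contains $p$ but not~$\nt p$.
So nothing is skipped within that segment, and the scan stops there by accepting~$p$.

(c) Consider an auxiliary scan of the whole list, starting from $B=\emptyset$.
A literal $q$ is \textit{blocked} if $\nt p\in(B\cup\{q\})'$.
Otherwise it is added to~$B$.
Let $B_q$ be the current set when $q$ is reached.
We claim that $p$ is accepted if and only if
\begin{equation}
\label{eq:blocked}
p\in(B_q\cup\{q\})'\qquad\text{for every blocked $q$.}
\end{equation}
Indeed, until the original scan stops, both scans have the same current set.
The blocked literals are then the skipped ones, and they satisfy~(\ref{eq:blocked}).
If the original scan stops at $q$ by accepting $\nt p$, then $q$ is blocked and violates~(\ref{eq:blocked}).
If it stops by accepting $p$, then $p\in B'$ from that point on, and (\ref{eq:blocked}) holds throughout.

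Now raise the value of a literal $s$ that is not a reason against~$p$.
This can only move $s$ forward in the list.
The literal $s$ is never blocked, and its presence in $B$ has no effect on the blocking of others.
So the same literals are blocked as before, and for each of them $B_q$ can only gain~$s$.
Hence (\ref{eq:blocked}) persists, and $p$ remains accepted.

Next, lower the value of a literal $s$ that is not a reason for~$p$.
If $\nt p$ became accepted, the preceding paragraph would show that it remains accepted when $s$ is raised back, which is false.
So $p$ remains accepted.
The passage from $v$ to $\tilde v$ is a sequence of changes of these two kinds.
Finally, all reasons for or against $p$ lie in $N(p)$, which gives the bound on the radius.
\end{proof}

\paragraph{5.3}
\textbf{Two examples.}
The doctrine of total orders is unquestionable, and its conflicts are the directed cycles \cite[\S\,5.3]{cms}.
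Write $p_{xy}$ for `$x$ is preferred to $y$'.
A cycle does not contain two arcs that leave $x$, nor two arcs that enter it.
So no $p_{xz}$ is a reason against $p_{xy}$, and no $p_{zx}$ is a reason for it.
Part (c) then gives Arrow's condition of positive association~\cite{arrow}: if $x$ is raised on some ballots, it stays above every option that it was above.
Theorem~\ref{st:unq} extends this condition to all unquestionable doctrines.

Matching doctrines are unquestionable too.
Indeed, $L'$ contains the same unnegated atoms as $L$, and only unnegated atoms occur in their non-trivial conflicts.
So the doctrines of Theorem~\ref{st:lower} admit complete and monotone rules of radius~1 that satisfy (M) and~(U).
Adding efficiency or steadiness is what forces their radius beyond~$r$.

\section{Discussion of the results}

\paragraph{6.1}
The level $\kappa_p$ is the inconsistency degree of possibilistic logic~\cite{dlp}, computed on the neighbourhood of $p$ instead of the whole agenda.
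The idea of confining an inconsistency to the relevant part of a body of beliefs appears in the work of Hansson and Wassermann~\cite{hw}.
Discarding the weakest member of every conflict, as in Lemma~\ref{st:weakest}, is also the principle of the Split Cycle rule~\cite{hp}.
What \S\,3 adds is that these ideas combine into a monotone and deductively closed rule, and that no rule with (M) and (U) has a smaller radius on all doctrines.

The local rule is cautious.
On a doctrine where all issues are adjacent, it keeps only the consequences of the largest consistent set of the form $\{v>\theta\}$.
The method of~\cite{cms} may decide much more there.
Its further properties concerning autarkic sets are not claimed for the local rule.
Like that method, our constructions use the Blake canonical form, which can be exponentially long.

\paragraph{6.2}
Let us return to the committee of \S\,1.1 and its long agenda.
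If it may suspend judgment, it can guarantee that the votes on an item never affect an item more than two steps away, whatever the doctrine.
In particular, nobody can influence an issue by misreporting only on issues beyond that distance.
If the committee insists on keeping a maximal set of its majorities, no distance works for all agendas.
Even then, a distance that grows as the square of the logarithm of the number of items is enough.

\paragraph{6.3}
Two questions remain open.
The first is the gap between the two bounds of Corollary~\ref{st:orders}(b).
The second concerns complete rules that satisfy (M) and (U) but need not be efficient or steady.
For them, our results place the worst-case radius between 2 and $4(1+\log_2n)^2$.
If it is unbounded, \S\,5 shows that the examples must be neither Horn nor unquestionable.

\end{document}
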